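\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\rP}{\mathrm P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\hD}{\hat\Delta}
\newcommand{\dd}{\,\mathrm d}

\title{The number of validation points needed to tune a graph Laplacian by Lepski's method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chazal, Giulini and Michel proved an oracle inequality for Lepski's choice of the bandwidth of a graph Laplacian built from $n$ points on a $d$-dimensional manifold. Their rule uses the $L^2$-norm of the unknown manifold. They left open whether the inequality survives when this norm is replaced, as in practice, by an average over $m$ validation points. We settle the question for smooth positive densities, geometric grids of bandwidths and $m$ at least a small power of $n$. For suitable fixed penalty constants, an oracle inequality in expectation holds uniformly over a $\mathcal C^3$ ball if and only if $m\gtrsim n^{d/(2d+4)}$ and $nmh_{\min}^d\gtrsim\log n$, where $h_{\min}$ is the smallest bandwidth. When only the first condition fails, we find the exact exponent of the loss. When $nmh_{\min}^d=o(\log n)$, the risk tends to infinity for every nonconstant function.
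\end{abstract}

\section{Introduction}

Graph Laplacians give access to the Laplace-Beltrami operator of a manifold that is known only through a point cloud. Let $X_1,\dots,X_n$ be sampled independently on a $d$-dimensional submanifold $M\subset\R^q$. The unnormalized graph Laplacian of $f:M\to\R$ is
\[
\hD_hf(y)=\frac1{nh^{d+2}}\sum_{i=1}^nK\Big(\frac{y-X_i}h\Big)\big[f(X_i)-f(y)\big],
\qquad K(x)=\frac{e^{-|x|^2/4}}{(4\pi)^{d/2}} .
\]
Its convergence for suitable deterministic bandwidths $h$ is well understood \cite{BN08,GK06,HAL07}.

Less is known about bandwidths chosen from the data. A geometric criterion is proposed in \cite{PM14}, and self-tuned kernels are analyzed in \cite{CW20}. Chazal, Giulini and Michel \cite{CGM16} adapted Lepski's method, in the form studied in \cite{GL11,LM16}, and obtained an oracle inequality together with the rate $n^{-1/(d+4)}$ on a $\mathcal C^3$ ball. Their rule compares estimators in $L^2(M)$, which cannot be done when $M$ is unknown. Their implementation therefore averages over a second sample, of size $m$, and their discussion asks for an oracle inequality for this version. To our knowledge none has appeared. The later work \cite{SBP23} applies Lepski's method to Laplacian eigenmap regression with empirical norms, but there the loss is in-sample too. On the negative side, \cite{LM16,LMR17} show for density estimation with exact norms that such rules overfit when the penalty constant is below a critical value.

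We show that the answer depends on two numbers,
\begin{equation}\label{eq:two}
\Gamma=\frac n{m^{(2d+4)/d}}\qquad\text{and}\qquad\lambda=nmh_{\min}^d .
\end{equation}
Under the assumptions of Section~\ref{sec:proc} (smooth positive density, geometric grid, $m\ge n^\gamma$), a uniform oracle inequality holds for some fixed penalty constants exactly when $\Gamma\lesssim1$ and $\lambda\gtrsim\log n$. Unlike the failure in \cite{LM16}, neither obstruction can be removed by taking larger constants.

The first obstruction is a bias hidden between the validation points. When $\lambda\gtrsim\log n$, it multiplies the worst-case ratio of squared risk to oracle by $\Gamma^{4/(d+6)+o(1)}$ as $\Gamma\to\infty$. The threshold $n^{d/(2d+4)}$ is below $\sqrt n$ in every dimension. On the sphere $\mathbb S^2$ and its products, it also applies to any other rule that works from the validation values and tolerates errors equal to a fixed fraction of their noise. The second obstruction comes from rare close pairs formed by an estimation point and a validation point. It occurs on the grid used for the rate in \cite{CGM16}: for $d\ge2$ and $m\le n$, the validated rule on that grid has a risk that tends to infinity.

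Several ideas are borrowed. Hiding a bump in a hole of a random sample is standard in optimal recovery, see \cite{KNS22}. Bounding an empirical norm from below through a Nikolskii or small-ball inequality is standard as well \cite{KKLT21,Men15}. Our main analytic tool is a strong converse inequality in the spirit of \cite{DI93}. To prove it we treat the averaged graph Laplacian as a pseudodifferential operator, a point of view found in \cite{Kum21}.

Section~\ref{sec:proc} describes the procedure and Section~\ref{sec:res} states the results. Section~\ref{sec:outline} derives the upper bound from two propositions on the bias. General rules on spheres are treated in Section~\ref{sec:sphere}, and Section~\ref{sec:disc} is a discussion. The appendix contains all remaining proofs.

\section{Lepski's procedure with a validation sample}\label{sec:proc}

Throughout, $M$ is smooth, compact, connected and without boundary. Its volume measure is $\mu$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. The points $X_1,\dots,X_n,Y_1,\dots,Y_m$ are independent with law $\rP=p\mu$, where $p$ is smooth and positive. This includes the uniform case, for which the practical procedure of \cite{CGM16} is formulated. We set
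\[
\|g\|_Y^2=\frac1m\sum_{j=1}^mg(Y_j)^2,\qquad\cF=\{f\in\mathcal C^3(M):\|f\|_{\mathcal C^3}\le C_\cF\}.
\]
Let $\Delta=\operatorname{div}\nabla$ and $\Delta_h=\E\hD_h$. The target is the classical limit
\[
Lf=\lim_{h\to0}\Delta_hf=p\Delta f+2\langle\nabla p,\nabla f\rangle ,
\]
which is the quantity written $p\Delta_\rP f$ in the proofs of \cite{CGM16}. The bias and noise operators are $T_h=\Delta_h-L$ and $Z_h=\hD_h-\Delta_h$.

\subsection{The selection rule}

The grid is $\cH=\{e^{-k}:k\in\mathbb N\}\cap[h_{\min},1/\log n]$, with smallest element $h_{\min}$ and largest element $h_{\max}$. Both $m$ and $h_{\min}$ depend on $n$. We always assume that, for a fixed $\gamma\in(0,1]$,
\begin{equation}\label{eq:standing}
m\ge n^\gamma,\qquad n^{-1}\le h_{\min}\le n^{-1/(d+4)} .
\end{equation}
The grid of \cite[Theorem 3.3]{CGM16} corresponds to $h_{\min}=e^{-\lfloor\log n\rfloor}$. Sums and maxima over bandwidths range over $\cH$.

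Let $V(h)=1/(nh^{d+2})$ and $a,b>0$. The rule of \cite[Section 5.1]{CGM16}, written there for $d=2$, is
\begin{equation}\label{eq:rule}
\hat h\in\operatorname*{arg\,min}_{h\in\cH}\{B(h)+bV(h)\},\qquad
B(h)=\max_{h'\le h}\Big[\|(\hD_{h'}-\hD_h)f\|_Y^2-aV(h')\Big]_+ .
\end{equation}
We compare its squared risk with
\[
R(f)=\min_{h\in\cH}\{D(h)^2+V(h)\},\qquad D(h)=\max_{h'\le h}\|T_{h'}f\| .
\]
Up to constants, this is the square of the oracle bound in \cite[Theorem 3.1]{CGM16}.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $M,p,C_\cF,\gamma$ and the quantities fixed in the statement at hand. All statements are for $n$ large enough in terms of the same data.

\subsection{Variance of the graph Laplacian on the validation sample}

Write $\hD_hf(y)=\frac1n\sum_i\psi_h(y,X_i)$, where $\psi_h(y,x)=h^{-d-2}K((y-x)/h)[f(x)-f(y)]$. Euclidean and geodesic distances on $M$ are comparable, so
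\[
|\psi_h(y,x)|\le C\|\nabla f\|_\infty h^{-d-1}e^{-|x-y|^2/8h^2}.
\]
Since $\int e^{-|x-y|^2/s^2}\dd\mu(x)\le Cs^d$, we get for $f\in\cF$, integrating in either variable,
\begin{equation}\label{eq:basic}
\int|\psi_h|\dd\mu\le\frac Ch,\qquad\int\psi_h^2\dd\mu\le\frac C{h^{d+2}},\qquad
\E\,Z_hf(y)^2\le C\|\nabla f\|_\infty^2V(h).
\end{equation}
The number $\lambda$ in \eqref{eq:two} is the order of the expected number of pairs $(X_i,Y_j)$ at distance less than $h_{\min}$. When there are enough such pairs, $V(h)$ controls the noise in both norms.

\begin{prop}\label{prop:noise}
\emph{(i)} Fix $\kappa>0$ and suppose that $\lambda\ge\kappa\log n$. There is a constant $C_0$ such that, for every $f\in\cF$, some random variable $\Xi\ge0$ with $\E\Xi\le C/n$ satisfies
\[
\max\{\|Z_hf\|^2,\|Z_hf\|_Y^2\}\le C_0V(h)+\Xi\qquad\text{for all }h\in\cH .
\]
\emph{(ii)} Fix a nonconstant $f\in\cF$. With probability tending to one, $\|Z_hf\|^2\ge cV(h)$ for all $h\in\cH$.
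\end{prop}

The proof is in Section~\ref{pf:noise}.

\section{Results}\label{sec:res}

We begin with the oracle inequality for the validated rule.

\begin{thm}\label{thm:upper}
Fix $\kappa>0$ and suppose that $\lambda\ge\kappa\log n$. There is a constant $a_0$ such that, for fixed $b\ge a\ge a_0$ and every $f\in\cF$,
\[
\E\|(\hD_{\hat h}-L)f\|^2\le C\Big(R(f)+\min\big\{\Gamma^{\frac4{d+6}}R(f),\ m^{-1-\frac2d}\big\}\Big).
\]
\end{thm}

In particular the risk is at most $CR(f)$, with no remainder and no logarithm, when $m\ge n^{d/(2d+4)}$. On every manifold, both exponents in the minimum are optimal.

\begin{thm}\label{thm:hole}
Fix $a,b,\epsilon>0$ and suppose that $\Gamma\to\infty$. There are functions $f_n\in\cF$ such that, with probability at least $c$, the rule selects $\hat h=h_{\max}$ and
\[
\|(\hD_{\hat h}-L)f_n\|^2\ge c\,\Gamma^{-\epsilon}\max\big\{\Gamma^{\frac4{d+6}}R(f_n),\ m^{-1-\frac2d}\big\}.
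\]
\end{thm}

The condition on $\lambda$ is also needed, and here every nonconstant function is a counterexample.

\begin{thm}\label{thm:pairs}
Fix $a,b>0$ and a nonconstant $f\in\cF$. If $\lambda\le\log n$, then
\[
\Pb\big(\|(\hD_{\hat h}-L)f\|^2\ge m\big)\ge c\,e^{-C\lambda}.
\]
\end{thm}

\begin{cor}\label{cor:iff}
Under \eqref{eq:standing}, the following are equivalent.
\begin{enumerate}
\item There are $a,b,C>0$ such that $\E\|(\hD_{\hat h}-L)f\|^2\le CR(f)$ for all large $n$ and all $f\in\cF$.
\item $\displaystyle\liminf_{n\to\infty}\frac m{n^{d/(2d+4)}}>0$ \ and \ $\displaystyle\liminf_{n\to\infty}\frac{nmh_{\min}^d}{\log n}>0$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm:upper} gives sufficiency. If $\Gamma\to\infty$ along a subsequence, apply Theorem~\ref{thm:hole} with $\epsilon<4/(d+6)$. If $\lambda=o(\log n)$ along a subsequence, Theorem~\ref{thm:pairs} gives a squared risk of at least $n^{\gamma-o(1)}$, whereas $R(f)$ is bounded.
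\end{proof}

These results also tell when the rate of \cite{CGM16} survives. We have $D(h)\le Ch$ by Lemma~\ref{lem:local}, hence $R(f)\le Cn^{-2/(d+4)}$. In the setting of Theorem~\ref{thm:upper} it follows that
\[
\sup_{f\in\cF}\E\|(\hD_{\hat h}-L)f\|^2\le C\big(n^{-\frac2{d+4}}+m^{-1-\frac2d}\big).
\]
For $m\asymp n^\beta$, Theorem~\ref{thm:hole} then shows that the rate is kept if and only if $\beta\ge\frac{2d}{(d+2)(d+4)}$.

On the grid of \cite{CGM16}, however, $\lambda\le e^dmn^{1-d}$. If $d\ge2$ and $m\le n$, Theorem~\ref{thm:pairs} gives
\[
\E\|(\hD_{\hat h}-L)f\|\ge c\sqrt m\longrightarrow\infty
\]
for all fixed $a,b$ and every nonconstant $f\in\cF$. So the theorem proved there for the exact norm does not extend as it stands. Stopping the grid at $h_{\min}\asymp n^{-1/d}$ and taking $m\ge\sqrt n$ restores the oracle inequality in all dimensions.

\section{Main steps of the proof of Theorem~\ref{thm:upper}}\label{sec:outline}

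Let $f\in\cF$, write $R=R(f)$, and let $h_0$ attain the minimum that defines $R$. Then $R\ge V(h_0)\ge1/n$. The next two propositions are proved in Section~\ref{pf:bias}. The first says that the validation sample does not exaggerate the bias below $h_0$.

\begin{prop}\label{prop:above}
The variable $\Theta=\max_{h\le h_0}\|T_hf\|_Y^2$ satisfies $\E\Theta\le CR$.
\end{prop}

The second bounds the probability that a large bias is missed.

\begin{prop}\label{prop:below}
There is a constant $t_0\ge2$ with the following property. If $t\ge t_0$ and $h\in\cH$ satisfy $\|T_hf\|>t\sqrt R$, then
\[
\Pb\big(\|(\Delta_h-\Delta_{h_0})f\|_Y^2\le c\,t^2R\big)\le\exp\big(-c\,m\,\ell(t)^d\big),
\]
where
\[
\ell(t)=\max\Big\{(t^2R)^{\frac1{d+2}},\ \min\big(h_0\sqrt t,\ m^{-\frac1{2d}}\big)\Big\}.
\]
\end{prop}

The length $\ell(t)$ explains the threshold. The function $(\Delta_h-\Delta_{h_0})f$ cannot concentrate at a scale below $R^{1/(d+2)}\ge n^{-1/(d+2)}/h_0$, because it is Lipschitz. Up to a smooth remainder, it cannot concentrate at a scale below $h_0$ either, because $f$ has a small bias at $h_0$. The geometric mean of these two lengths is at least $n^{-1/(2d+4)}$, whatever $h_0$ is.

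We now prove the theorem. Take $a_0=8C_0$ and put $S=R+\Theta+\Xi$, so that $\E S\le CR$. For $h\le h_0$, Proposition~\ref{prop:noise} gives
\[
\|(\hD_h-\hD_{h_0})f\|_Y^2=\|(T_h-T_{h_0}+Z_h-Z_{h_0})f\|_Y^2\le8\big(\Theta+\Xi+C_0V(h)\big).
\]
Hence $B(h_0)\le8S$ and, by \eqref{eq:rule},
\begin{equation}\label{eq:crit}
B(\hat h)+bV(\hat h)\le CS .
\end{equation}
It follows that $\E\|Z_{\hat h}f\|^2\le CR$. It remains to bound $\E D(\hat h)^2$.

Let $t\ge t_0$ be such that $D(h_{\max})>t\sqrt R$. This forces $t\le C\sqrt n$. Let $h_t$ be the smallest bandwidth with $\|T_{h_t}f\|>t\sqrt R$. It is deterministic and exceeds $h_0$, and $D(\hat h)>t\sqrt R$ holds exactly when $\hat h\ge h_t$. On this event,
\[
\|(\hD_h-\hD_{\hat h})f\|_Y^2\le B(\hat h)+aV(h_0)\qquad\text{for }h\in\{h_0,h_t\}.
\]
The triangle inequality, \eqref{eq:crit} and Proposition~\ref{prop:noise} then give $\|(\Delta_{h_t}-\Delta_{h_0})f\|_Y^2\le CS$. Only one bandwidth has to be examined for each $t$, so no union bound is needed, and Proposition~\ref{prop:below} yields
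\[
\Pb\big(D(\hat h)>t\sqrt R\big)\le\Pb(S\ge ct^2R)+e^{-cm\ell(t)^d}.
\]
Integrating against $2t\dd t$,
\begin{equation}\label{eq:int}
\E D(\hat h)^2\le CR+R\int_0^{C\sqrt n}2t\,e^{-cm\ell(t)^d}\dd t .
\end{equation}
Since $\ell(t)\ge(t^2R)^{1/(d+2)}$, the last term is at most $Cm^{-1-2/d}$.

For the other bound, use $R\ge V(h_0)$ to get
\[
(t^2R)^{\frac1{d+2}}\cdot h_0\sqrt t\ge\big(t^{\frac{d+6}2}/n\big)^{\frac1{d+2}} .
\]
A maximum is at least the geometric mean, so
\[
m\,\ell(t)^d\ge\min\Big\{\big(t^{\frac{d+6}2}/\Gamma\big)^{\frac d{2d+4}},\ \sqrt m\Big\}.
\]
The integral in \eqref{eq:int} is therefore also at most $C\Gamma^{4/(d+6)}+Cne^{-c\sqrt m}$. As $m\ge n^\gamma$, the theorem follows. \qed

\section{Illustration on the sphere}\label{sec:sphere}

The experiment in \cite{CGM16} takes place on $\mathbb S^2$ with $n=10^6$, $m=10^3$ and $h_{\min}=10^{-3}$. This gives $\Gamma=10^{-6}$ and $\lambda=10^3$, on the favorable side of both thresholds. For surfaces the first threshold is $m\asymp n^{1/4}$. One may ask whether another rule could do with fewer points.

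Call an \emph{$\eta$-table for $f$} any random array $(A_{h,j})_{h\in\cH,\,j\le m}$ such that
\[
\frac1m\sum_{j=1}^m\big(A_{h,j}-\hD_hf(Y_j)\big)^2\le\eta V(h)\qquad\text{for all }h\in\cH .
\]
For small $\eta$, it gives the validation values up to a small fraction of the noise level. A \emph{selection rule} is any measurable map that returns a bandwidth $\tilde h\in\cH$ from a table and the positions of the $n+m$ points.

For fixed $\eta$, Theorem~\ref{thm:upper} remains true when \eqref{eq:rule} is computed from any $\eta$-table. Indeed, in Section~\ref{sec:outline} it suffices to replace $Z_hf(Y_j)$ by $A_{h,j}-\Delta_hf(Y_j)$, $C_0$ by $2C_0+2\eta$, and $\Xi$ by $2\Xi$. On products of spheres, no rule with this robustness has a lower threshold.

\begin{thm}\label{thm:all}
Let $d$ be even, let $M=(\mathbb S^2)^{d/2}$ carry the uniform law, and fix $\eta>0$. Suppose that $\Gamma\to\infty$. For every sequence of selection rules, there are functions $f_n\in\cF$ with $\|\nabla f_n\|\ge c$, and $\eta$-tables for $f_n$, such that
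\[
\E\|(\hD_{\tilde h}-L)f_n\|^2\big/R(f_n)\longrightarrow\infty .
\]
\end{thm}

The proof, in Section~\ref{pf:all}, uses the fact that linear functions on $\mathbb S^2$ have an exponentially small bias.

\section{Discussion}\label{sec:disc}

Corollary~\ref{cor:iff} determines, up to constants, how large the validation sample must be. With $h_{\min}\asymp n^{-1/d}$, an oracle bandwidth can be selected from $O(n^{1+d/(2d+4)}\log n)$ kernel evaluations.

Our upper bound uses a smooth density, whereas \cite{CGM16} allows $p\in\mathcal C^2$. We do not know the threshold for such densities. The constant $a_0$ depends on $M$ and $p$, and its calibration, the second objective listed in \cite{CGM16}, is not treated here. Finally, Theorems~\ref{thm:hole} and~\ref{thm:all} use functions that depend on $n$. A single fixed function may need fewer points, and so may a rule that makes other use of the values $f(X_i)$.

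\appendix
\section{Appendix: Proofs}

We use the following forms of Chernoff's inequality. If $W$ is a sum of independent $[0,1]$-valued variables, then
\begin{equation}\label{eq:chernoff}
\Pb(W\le\tfrac12\E W)\le e^{-\E W/8},\qquad\Pb(W\ge s)\le e^{-s}\quad\text{for }s\ge e^2\,\E W .
\end{equation}

\subsection{A converse inequality for the bias}

Let $\iota:U\to M$ be a local parametrization and let $y$ range over a compact subset of $U$. Finitely many such pieces cover $M$. Let $\varrho$ be the density of $\rP$ in these coordinates and put $\mathsf D(y,w)=\int_0^1\mathrm d\iota(y+sw)\dd s$, so that $\iota(y+w)-\iota(y)=\mathsf D(y,w)w$. Take a smooth cut-off $\chi$, equal to $1$ near $0$ and supported in a small ball. For $|h|\le1$ and $z\in\R^d$ define
\[
\cK(y,h,z)=(4\pi)^{-d/2}e^{-|\mathsf D(y,hz)z|^2/4}\,\chi(hz)\,\varrho(y+hz).
\]
This function is smooth, including at $h=0$. Each of its derivatives is $O(e^{-c|z|^2})$, and $\cK(y,-h,-z)=\cK(y,h,z)$. The substitution $x=y+hz$ gives
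\begin{equation}\label{eq:local}
\Delta_hf(y)=h^{-2}\int\cK(y,h,z)\,[f(y+hz)-f(y)]\dd z+\mathcal E_hf(y).
\end{equation}
Here $\mathcal E_hf(y)=\int e_h(y,x)[f(x)-f(y)]\dd\mu(x)$ involves only points at a Euclidean distance from $\iota(y)$ that is bounded below. So every derivative of $e_h$ is $O(h^N)$ for every $N$.

\begin{lem}\label{lem:local}
For $f\in\cF$ and $h\in\cH$ we have $\|\Delta_hf\|_{\mathcal C^1}\le C$ and $\|T_hf\|_\infty\le Ch$. For $u$ in the Sobolev space $H^2(M)$ we have $\big\|\max_{h}|T_hu|\big\|\le C\|u\|_{H^2}$.
\end{lem}

\begin{proof}
The integral $\int\cK(y,h,z)z\dd z$ vanishes at $h=0$, so its quotient $\beta(y,h)$ by $h$ is smooth. By Taylor's formula, the main term of \eqref{eq:local} equals
\[
\beta(y,h)\cdot\nabla f(y)+\int_0^1(1-s)\int\cK(y,h,z)\,\nabla^2f(y+shz)[z,z]\dd z\dd s .
\]
For $f\in\cF$, this is bounded in $\mathcal C^1$ as a function of $(y,h)$, and it equals $Lf$ at $h=0$. The first two claims follow.

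With $u$ in place of $f$, the double integral is at most a constant times the Hardy-Littlewood maximal function of $|\nabla^2u|$, uniformly in $h$. The maximal theorem gives the last claim for smooth $u$, and it extends to $H^2$ by density.
\end{proof}

Let $\Psi^s$ be the class of pseudodifferential operators on $M$ whose local symbols satisfy $|\partial_y^\beta\partial_\xi^\alpha\sigma|\le C_{\alpha\beta}\langle\xi\rangle^{s-|\alpha|}$, where $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. A family is \emph{bounded} if these constants, and the derivatives of the kernels away from the diagonal, are uniformly bounded. We use three standard facts \cite[Section 18.1]{Hor85}.
\begin{itemize}
\item A bounded family in $\Psi^s$ is uniformly bounded from $H^{t+s}$ to $H^t$, for every $t$.
\item The product of bounded families in $\Psi^s$ and $\Psi^{s'}$ is bounded in $\Psi^{s+s'}$. Its symbol is the product of the symbols, up to a bounded family of order $s+s'-1$.
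\item Let $(A_h)$ be bounded in $\Psi^s$, with symbols of modulus at least $c|\xi|^s$ for $|\xi|\ge C$. For every $N$ there is a bounded family $(E_h)$ in $\Psi^{-s}$ such that $(I-E_hA_h)$ is bounded in $\Psi^{-N}$.
\end{itemize}
The last fact is the elliptic parametrix. It is uniform in $h$ because $E_h$ is built from the inverse symbol by a finite Neumann series.

\begin{lem}\label{lem:converse}
Fix an integer $k\ge2$. Uniformly in $h\in\cH$,
\begin{equation}\label{eq:mapping}
\|T_hu\|_{H^j}\le C\|u\|_{H^{j+2}}\quad(0\le j\le k),\qquad\|T_hu\|\le Ch^2\|u\|_{H^4}.
\end{equation}
Moreover, for each $h\in\cH$, every $f\in\cF$ can be written as $f=u+w+s$ with
\[
\|u\|_{H^2}+h^2\|w\|_{H^4}\le C\|T_hf\|,\qquad\|s\|_{H^{k+2}}\le C .
\]
\end{lem}

\begin{proof}
The operator $\mathcal E_h$ is $O(h^N)$ in $\Psi^0$ for every $N$ and can be ignored. By \eqref{eq:local}, $\Delta_h$ has local symbol $h^{-2}F(y,h,h\xi)$, where
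\[
F(y,h,\omega)=\int\cK(y,h,z)\,(e^{iz\cdot\omega}-1)\dd z .
\]
As a function of $\zeta=(h,\omega)$, $F$ is smooth, even, and zero at $\zeta=0$. All its derivatives are bounded, and those that involve $\partial_\omega$ decay rapidly in $\omega$.

Let $F_2$ be the quadratic term of the Taylor expansion of $F$ at $\zeta=0$. Letting $h\to0$ shows that $L$ has symbol $F_2(y,1,\xi)=h^{-2}F_2(y,h,h\xi)$. So $T_h$ has symbol $\tau_h(y,\xi)=h^{-2}\Phi(y,h,h\xi)$, where $\Phi=F-F_2$. By parity, $\Phi$ vanishes to order four at $\zeta=0$. Treating $|\zeta|\le1$ and $|\zeta|\ge1$ separately, we get
\begin{equation}\label{eq:Phi}
|\partial_y^\beta\partial_\omega^\alpha\Phi|\le C_{\alpha\beta}\frac{|\zeta|^{4-|\alpha|}}{1+|\zeta|^2},\qquad
|\partial_h\Phi|\le C\frac{|\zeta|^3}{1+|\zeta|^2}.
\end{equation}
At $\omega=h\xi$ we have $|\zeta|=h\langle\xi\rangle$. Therefore
\[
|\partial_y^\beta\partial_\xi^\alpha\tau_h|\le C_{\alpha\beta}\frac{h^2\langle\xi\rangle^{4-|\alpha|}}{1+h^2\langle\xi\rangle^2}.
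\]
Thus $(T_h)$ is bounded in $\Psi^2$ and $(h^{-2}T_h)$ is bounded in $\Psi^4$. This proves \eqref{eq:mapping}.

Let $|\cdot|_y$ be the Riemannian norm of covectors. A Gaussian integral gives
\[
\Phi(y,0,\omega)=p(y)\big(e^{-|\omega|_y^2}-1+|\omega|_y^2\big)\ge c\,\frac{|\omega|^4}{1+|\omega|^2}.
\]
By \eqref{eq:Phi}, $|\Phi(y,h,h\xi)-\Phi(y,0,h\xi)|\le C\langle\xi\rangle^{-1}|\zeta|^4/(1+|\zeta|^2)$. Hence $|\tau_h|\ge ch^2|\xi|^4/(1+h^2|\xi|^2)$ for $|\xi|\ge C$.

The family $A_h=(h^{-2}-\Delta)T_h$ is bounded in $\Psi^4$. Its symbol is $(h^{-2}+|\xi|_y^2)\tau_h$ up to a bounded family of order three, so it has modulus at least $c|\xi|^4$ for $|\xi|\ge C$. Take the parametrix $E_h$ with $N=k+2$ and set
\[
u=-E_h\Delta T_hf,\qquad w=h^{-2}E_hT_hf,\qquad s=(I-E_hA_h)f .
\]
These functions add up to $f$, and the stated bounds follow from the first fact above. We may take real parts.
\end{proof}

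\subsection{Proofs of Propositions~\ref{prop:above} and~\ref{prop:below}}\label{pf:bias}

Fix an integer $k\ge\max(2,d/\gamma)$ and apply Lemma~\ref{lem:converse} at $h_0$. We obtain $f=u+w+s$ with
\begin{equation}\label{eq:dec}
\|u\|_{H^2}\le C\sqrt R,\qquad\|w\|_{H^4}\le Ch_0^{-2}\sqrt R,\qquad\|s\|_{H^{k+2}}\le C .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:above}]
We treat the three pieces in turn. By Lemma~\ref{lem:local},
\[
\E\max_h\|T_hu\|_Y^2\le C\big\|\max_h|T_hu|\big\|^2\le CR .
\]
By \eqref{eq:mapping},
\[
\E\max_{h\le h_0}\|T_hw\|_Y^2\le C\sum_{h\le h_0}h^4\|w\|_{H^4}^2\le CR .
\]
For $h\le h_0$, the function $\sigma_h=T_hs=T_h(f-u-w)$ satisfies $\|\sigma_h\|\le C\sqrt R$ and $\|\sigma_h\|_{H^k}\le C$. The Gagliardo-Nirenberg inequality and $R\ge1/n$ give
\[
\|\sigma_h\|_\infty\le C\|\sigma_h\|^{1-\frac d{2k}}\|\sigma_h\|_{H^k}^{\frac d{2k}}\le C\sqrt R\,n^{\frac d{4k}}\le C\sqrt R\,m^{1/4}.
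\]
So $\|\sigma_h\|_Y^2$ has mean at most $CR$ and standard deviation at most $CRm^{-1/4}$. Since $|\cH|\le\log n$,
\[
\E\max_{h\le h_0}\|\sigma_h\|_Y^2\le CR\,(1+m^{-1/4}\log n)\le CR .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:smallball}
Let $\ell>0$ and $g=g_1+g_2\ne0$, where $\|g_1\|_\infty\le\ell^{-d/2}\|g\|$ and $\|g_2\|\le\|g\|/2$. Then $\Pb(\|g\|_Y^2\le c\|g\|^2)\le e^{-cm\ell^d}$.
\end{lem}

\begin{proof}
Put $A=\ell^{-d/2}\|g\|$ and $\bar g=\min(|g|,A)$. Then $0\le|g|-\bar g\le|g_2|$, so $\|\bar g\|\ge\|g\|/2$. The sum $\sum_j\bar g(Y_j)^2/A^2$ has mean at least $(\min p)\,m\ell^d/4$. Apply \eqref{eq:chernoff}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:below}]
Let $g=(\Delta_h-\Delta_{h_0})f=(T_h-T_{h_0})f$. Then $\|g\|\ge(t-1)\sqrt R\ge t\sqrt R/2$. We apply Lemma~\ref{lem:smallball} in two ways.

First, $\|g\|_{\mathcal C^1}\le C$ by Lemma~\ref{lem:local}. So $|g|\ge\|g\|_\infty/2$ on a ball of radius $c\|g\|_\infty$, which gives $\|g\|_\infty\le C\|g\|^{2/(d+2)}$. The lemma applies with $g_2=0$ and $\ell=c(t^2R)^{1/(d+2)}$.

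Second, let $\Pi$ be the projection onto the eigenfunctions of $-\Delta$ with eigenvalue at most $\Lambda^2$, where $\Lambda\ge1$. The heat kernel at time $\Lambda^{-2}$ is at most $C\Lambda^d$ on the diagonal, so $\|\Pi g\|_\infty\le C\Lambda^{d/2}\|g\|$. By \eqref{eq:mapping} with $j=0,2,k$ and by \eqref{eq:dec},
\[
\|g-\Pi g\|\le C\big(\sqrt R+(\Lambda h_0)^{-2}\sqrt R+\Lambda^{-k}\big).
\]
Choose $\Lambda=\max\{C'/(h_0\sqrt t),\,m^{1/(2d)}\}$. Then $\Lambda^{-k}\le n^{-1/2}\le\sqrt R$, and the right side is at most $C(2+t/C'^2)\sqrt R$. If $C'$ and $t_0$ are large, this is at most $\|g\|/2$. The lemma applies with $g_1=\Pi g$ and $\ell=c/\Lambda$. The better of the two bounds is the one claimed.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noise}}\label{pf:noise}

By \eqref{eq:basic} and Schur's test, for every $\varphi\in L^2(\mu)$,
\begin{equation}\label{eq:weak}
\E\langle\psi_h(\cdot,X_1),\varphi\rangle^2\le Ch^{-2}\|\varphi\|^2 .
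\end{equation}

\paragraph{Part (i), exact norm.}
We use Talagrand's inequality in the form of \cite[Lemma 2]{LM16}, specialized to a separable Hilbert space. Let $Z$ be the centered average of $n$ i.i.d.\ vectors of norm at most $\theta$, whose variance in every unit direction is at most $\sigma^2$. If $H\ge\E\|Z\|$ and $\epsilon\ge1$, then
\[
\Pb\big(\|Z\|\ge(1+\epsilon)H\big)\le\exp\Big(-\frac\epsilon{24}\min\Big\{\frac{nH^2}{\sigma^2},\frac{nH}\theta\Big\}\Big).
\]
Here we can take $H^2=CV(h)$, $\theta^2=Ch^{-d-2}$ and $\sigma^2=Ch^{-2}$. So, for a large constant $C_1$ and all $x\ge1$,
\[
\Pb\big(\|Z_hf\|^2>C_1xV(h)\big)\le\exp\big(-\sqrt x\,\min(h^{-d},\sqrt n)\big).
\]
Let $\mathcal B_h=\{\|Z_hf\|^2>C_1V(h)\}$. Integrating the tail and using $h\ge1/n$,
\begin{equation}\label{eq:bad}
\sum_h\E\big[\|Z_hf\|^2\mathbf 1_{\mathcal B_h}\big]\le\frac Cn\sum_hh^{-d-2}\big(e^{-h^{-d}}+e^{-\sqrt n}\big)\le\frac Cn .
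\end{equation}

\paragraph{Part (i), empirical norm.}
Conditioning on the $X_i$ shows that \eqref{eq:bad} also holds with $\|Z_hf\|_Y^2$ in place of $\|Z_hf\|^2$, for the same events $\mathcal B_h$.

Put $\nu=nh^d$ and $\alpha=1/(nh^{d+1})$, so that $V(h)=\nu\alpha^2$. For fixed $y$, the variable $Z_hf(y)/\alpha$ is a sum of independent centered terms bounded by $C$, of total variance at most $C\nu$. Bennett's inequality gives
\[
\Pb\big(|Z_hf(y)|>\alpha x\big)\le2\exp\big(-cx\log(1+x/\nu)\big).
\]
Take $x=C_2(1+\sqrt\nu\,m^{1/4})$ with $C_2\ge1$. If $\nu\le m^{-1/4}$, then $x\log(1+x/\nu)\ge\frac14C_2\log m$. Otherwise $x\log(1+x/\nu)\ge c\min(x,x^2/\nu)\ge cm^{1/8}$. For $C_2$ large, the probability is at most $n^{-2d-4}$ in both cases. Since $|Z_hf|\le Cn^{d+1}$,
\begin{equation}\label{eq:trunc}
\E\big[Z_hf(Y_1)^2-\alpha^2x^2\big]_+\le Cn^{-2}.
\end{equation}

Now condition on a sample $(X_i)$ outside $\mathcal B_h$. The sum $W=\sum_j\min\{Z_hf(Y_j)^2/(\alpha x)^2,1\}$ has mean at most $Cm\nu/x^2$. Moreover
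\[
m\nu/x^2\ge c\min(m\nu,\sqrt m)\ge c\log n,
\]
because $m\nu\ge\lambda\ge\kappa\log n$. By \eqref{eq:chernoff}, for a large constant $C_0\ge C_1$, we have $W\le C_0m\nu/x^2$ with probability at least $1-n^{-2d-4}$. On that event the truncated part $\alpha^2x^2W/m$ of $\|Z_hf\|_Y^2$ is at most $C_0V(h)$, and it never exceeds $Cn^{2d+2}$. With \eqref{eq:trunc} this gives
\[
\E\Big[\big[\|Z_hf\|_Y^2-C_0V(h)\big]_+\mathbf 1_{\mathcal B_h^c}\Big]\le Cn^{-2}.
\]
Part (i) follows with $\Xi=\sum_h\big([\|Z_hf\|^2-C_0V(h)]_++[\|Z_hf\|_Y^2-C_0V(h)]_+\big)$.

\paragraph{Part (ii).}
Since $f$ is nonconstant, $|\nabla f|\ge c$ on a nonempty open set $O$. Taylor's formula in a cone around $\nabla f(y)$ shows that, for $y\in O$ and small $h$,
\begin{equation}\label{eq:cone}
\rP(W_{y,h})\ge ch^d,\qquad W_{y,h}=\big\{x:h\le|x-y|\le2h,\ |\psi_h(y,x)|\ge ch^{-d-1}\big\}.
\end{equation}
Let $\xi_i=\psi_h(\cdot,X_i)-\Delta_hf$. Since $\Delta_hf$ is bounded, \eqref{eq:cone} gives $\E\|Z_hf\|^2=\E\|\xi_1\|^2/n\ge cV(h)$. Also $\|\xi_1\|^2\le Ch^{-d-2}$, and $\E\langle\xi_1,\xi_2\rangle^2\le Ch^{-d-4}$ by \eqref{eq:weak}. Hence
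\[
\operatorname{Var}\|Z_hf\|^2=\frac{n\operatorname{Var}\|\xi_1\|^2+2n(n-1)\E\langle\xi_1,\xi_2\rangle^2}{n^4}\le CV(h)^2\Big(\frac1n+h^d\Big).
\]
As $\sum_h(1/n+h^d)\to0$, Chebyshev's inequality and a union bound finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:hole}}

It is not enough for a bump to avoid the validation points, because large bandwidths see it from a distance. We suppress this effect by giving the bump many vanishing moments.

Assume that $\Gamma\to\infty$ and fix an integer $k\ge d+2$. Put
\[
r=m^{-1/d},\qquad\rho=r\,\Gamma^{-1/(4k)},\qquad\Gamma'=n\rho^{2d+4}=\Gamma^{1-\frac{2d+4}{4k}} .
\]
Then $\rho/r\to0$, $r/h_{\max}\to0$ and $\Gamma'\to\infty$.

\begin{lem}\label{lem:bump}
Fix $\eta>0$. There are functions $g_n\in\frac12\cF$ with $\|\nabla g_n\|_\infty\to0$ and
\begin{equation}\label{eq:Rbump}
R(g_n)\le C\rho^{d+2}\,\Gamma'^{-\frac4{d+6}},
\end{equation}
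and events $\Omega$ of probability at least $c$ on which
\begin{align}
\|\hD_hg_n\|_Y^2&\le\eta V(h)&&\text{for all }h\in\cH,\label{eq:hidden}\\
\|(\hD_h-L)g_n\|^2&\ge c\rho^{d+2}&&\text{for all }h\in\cH\text{ with }h\ge r.\label{eq:large}
\end{align}
\end{lem}

\begin{proof}
Fix $x_0\in M$ and a nonzero smooth function $\phi$ supported in the unit ball of $T_{x_0}M$. Let $\phi_\rho=\phi(\exp_{x_0}^{-1}(\cdot)/\rho)$ and
\[
g_n=c_k\,\rho^{2k+3}\,p^{-1}\Delta^k\phi_\rho .
\]
Then $\|g_n\|_{\mathcal C^j}\le Cc_k\rho^{3-j}$ for $j\le4$, so $g_n\in\frac12\cF$ if the constant $c_k>0$ is small. In normal coordinates rescaled by $\rho$, the function $\rho^{-1}Lg_n$ converges uniformly to $c_k\Delta_{\R^d}^{k+1}\phi$. This limit is nonzero because $\phi$ has compact support. Thus
\[
\|Lg_n\|\ge c\rho^{1+d/2},\qquad\|g_n\|\le C\rho^{3+d/2},\qquad\|g_n\|_{H^4}\le C\rho^{d/2-1}.
\]

\emph{The oracle.} By \eqref{eq:mapping},
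\[
D(h)^2+V(h)\le C\rho^{d+2}\Big[(h/\rho)^4+(\rho/h)^{d+2}/\Gamma'\Big].
\]
The two terms in brackets are equal at $h_1=\rho\,\Gamma'^{-1/(d+6)}$. We have $V(h_1)=\rho^{d-2}h_1^4\le h_1^2$, so $h_1\ge n^{-1/(d+4)}\ge h_{\min}$. Also $h_1\le h_{\max}$. Rounding $h_1$ to the grid gives \eqref{eq:Rbump}.

\emph{The bump seen from a distance.} Let $|y-x_0|\ge r\ge2\rho$. Then $g_n(y)=0$, and integration by parts gives
\[
\Delta_hg_n(y)=c_k\rho^{2k+3}h^{-d-2}\int\Delta_x^k\Big[K\Big(\frac{y-x}h\Big)\Big]\phi_\rho(x)\dd\mu(x).
\]
We have $|\Delta_x^kK((y-x)/h)|\le Ch^{-2k}e^{-|x-y|^2/8h^2}$, and $|x-y|\ge|y-x_0|/2$ on the support of $\phi_\rho$. Hence
\[
|\Delta_hg_n(y)|\le C\rho^{2k+d+3}h^{-2k-d-2}e^{-|y-x_0|^2/32h^2}.
\]
Squaring, integrating and summing over the geometric grid,
\begin{align*}
\sum_h\frac1{V(h)}\int_{|y-x_0|\ge r}(\Delta_hg_n)^2\dd\mu
&\le Cn\rho^{4k+2d+6}\sum_hh^{-4k-2}e^{-r^2/32h^2}\\
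&\le C\,\Gamma\,(\rho/r)^{4k+2d+6}\longrightarrow0 .
\end{align*}
By \eqref{eq:basic}, we also have $\sum_h\E\|Z_hg_n\|^2/V(h)\le C\rho^4\log n\to0$.

\emph{The event.} With probability at least $(1-Cr^d)^m\ge c$, no $Y_j$ lies within distance $r$ of $x_0$. Given this, the $Y_j$ are independent, with a bounded density supported outside the ball. By Markov's inequality, with conditional probability tending to one,
\[
\|\hD_hg_n\|_Y^2+\|Z_hg_n\|^2\le\eta V(h)\qquad\text{for all }h\in\cH .
\]
Let $\Omega$ be the event that these inequalities hold. It implies \eqref{eq:hidden}. For $h\ge r$, Schur's test gives $\|\Delta_hg_n\|\le Ch^{-2}\|g_n\|\le C(\rho/r)^2\rho^{1+d/2}$. On $\Omega$ we also have $\|Z_hg_n\|^2\le\eta V(r)\le\eta\rho^{d+2}/\Gamma'$. Both norms are negligible compared with $\|Lg_n\|$, which proves \eqref{eq:large}.
\end{proof}

To prove the theorem, take $f_n=g_n$, with $\eta=a/4$ and $k$ so large that $(2d+4)/(4k)\le\epsilon$. On $\Omega$, \eqref{eq:hidden} gives $B(h)=0$ for every $h$, so $\hat h=h_{\max}$. By \eqref{eq:large} the squared loss is at least $c\rho^{d+2}$. Finally $\rho^{d+2}\ge\Gamma^{-\epsilon}m^{-1-2/d}$ by the definition of $\rho$, and $\rho^{d+2}\ge c\,\Gamma^{4/(d+6)-\epsilon}R(f_n)$ by \eqref{eq:Rbump}. \qed

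\subsection{Proof of Theorem~\ref{thm:pairs}}

Let $h_*$ be the smallest bandwidth with $\lambda_*:=nmh_*^d\ge1$. Then $\lambda_*\le\max(e^d,\lambda)$. Put $\nu=nh_*^d=\lambda_*/m$ and $\alpha=1/(nh_*^{d+1})$. Since $\lambda\le\log n$, we have $\nu\to0$ and $h_*\le n^{-1/d}$. Also
\begin{equation}\label{eq:Vstar}
V(h_*)=\nu\alpha^2,\qquad\frac{V(h_*)}m=\frac1{\lambda_*h_*^2}\longrightarrow\infty .
\end{equation}
At this bandwidth the estimator consists of mostly isolated spikes of height about $\alpha$. We show that the rule overfits if a large multiple of $\lambda_*$ validation points fall on them.

\paragraph{The spikes.}
Let $\delta(y)=\min_i|y-X_i|$ and define, for a small constant $c_1$,
\[
U_0=\{y:\delta(y)<h_*\},\qquad
U_1=\{y:h_*\le\delta(y)\le2h_*,\ |\hD_{h_*}f(y)|\ge c_1\alpha\}.
\]
We always have $\rP(U_0\cup U_1)\le C\nu$. Let $y\in O$. By \eqref{eq:cone}, with probability at least $c\nu$, one $X_i$ lies in $W_{y,h_*}$ and all the others are farther than $2h_*$ from $y$. That point contributes at least $c\alpha$ to $\hD_{h_*}f(y)$ in absolute value. By \eqref{eq:basic}, the absolute contribution of the others has conditional mean at most $C/h_*=C\nu\alpha=o(\alpha)$. Hence $\E\,\rP(U_1)\ge c\nu$. Together with the upper bound on $\rP(U_1)$, this shows that $\rP(U_1)\ge c\nu$ with probability at least $c$.

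\paragraph{The other bandwidths.}
Let $J$ be a large integer power of $e$, to be fixed below, and set
\[
G(y)=\max\big\{|\hD_hf(y)|:h\in\cH,\ h\le h_*/J\text{ or }h\ge Jh_*\big\}.
\]
Suppose that $s=h_*/h\ge J$ and $|x-y|\ge h_*$. Then
\[
|\psi_h(y,x)|\le s^{d+2}e^{-(s^2-1)/4}|\psi_{h_*}(y,x)|\le CJ^{-1}|\psi_{h_*}(y,x)| .
\]
By \eqref{eq:basic}, the second moment of $\frac1n\sum_i|\psi_{h_*}(y,X_i)|$ is at most $C(V(h_*)+h_*^{-2})\le CV(h_*)$. For the large bandwidths, Lemma~\ref{lem:local} and \eqref{eq:basic} give $\E\max_{h\ge Jh_*}|\hD_hf(y)|^2\le C+CV(Jh_*)$. So $\E\int_{M\setminus U_0}G^2\dd\rP\le CJ^{-2}\nu\alpha^2$ for large $n$.

By Markov's inequality and Proposition~\ref{prop:noise}(ii), with probability at least $c$ the sample $(X_i)$ satisfies
\begin{equation}\label{eq:goodX}
\rP(U_1)\ge c\nu,\qquad\int_{M\setminus U_0}G^2\dd\rP\le CJ^{-2}\nu\alpha^2,\qquad\|Z_hf\|^2\ge cV(h)\ \text{ for all }h .
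\end{equation}
These constants do not depend on $J$. We condition on such a sample.

\paragraph{The validation points.}
Let $k=\lceil N\lambda_*\rceil$, where the constant $N\ge1$ is fixed below. Let $\Omega_k$ be the event that no $Y_j$ lies in $U_0$ and exactly $k$ lie in $U_1$. Its probability is at least
\begin{equation}\label{eq:probk}
\binom mk(c\nu)^k(1-C\nu)^m\ge(c\lambda_*/k)^ke^{-C\lambda_*}\ge e^{-C_N\lambda_*}.
\end{equation}
On $\Omega_k$,
\[
Q:=\|\hD_{h_*}f\|_Y^2\ge c_1^2k\alpha^2/m\ge c_1^2NV(h_*).
\]
Given $\Omega_k$, there are $k$ points with law $\rP(\cdot\mid U_1)$, and the others have law $\rP(\cdot\mid M\setminus(U_0\cup U_1))$. So \eqref{eq:goodX} and $m\nu\le k$ give
\[
\E\big[\|G\|_Y^2\mid\Omega_k\big]\le CJ^{-2}\alpha^2(k/m+\nu)\le CJ^{-2}k\alpha^2/m ,
\]
with $C$ independent of $J$ and $N$. Fix $J$ so large that $\|G\|_Y^2\le Q/100$ with conditional probability at least $1/2$. Then fix $N$ so large that $(a+bJ^{d+2})V(h_*)\le Q/4$ on $\Omega_k$.

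\paragraph{The selected bandwidth.}
Suppose that these events occur, and let $h_-=\max(h_{\min},h_*/J)$. If $h_-=h_{\min}$, then $B(h_-)=0$. Otherwise $B(h_-)\le4\|G\|_Y^2$. In both cases
\[
B(h_-)+bV(h_-)\le Q/25+Q/4<Q/2 .
\]
For $h\ge Jh_*$, on the other hand,
\[
B(h)\ge\big(\sqrt Q-\|G\|_Y\big)^2-aV(h_*)\ge0.81\,Q-Q/4>Q/2 .
\]
Therefore $\hat h<Jh_*$. By \eqref{eq:goodX}, Lemma~\ref{lem:local} and \eqref{eq:Vstar},
\[
\|(\hD_{\hat h}-L)f\|\ge\|Z_{\hat h}f\|-C\ge c\sqrt{V(Jh_*)}-C\ge\sqrt m .
\]
By \eqref{eq:probk}, this happens with probability at least $ce^{-C\lambda_*}\ge ce^{-C\lambda}$. \qed

\subsection{Proof of Theorem~\ref{thm:all}}\label{pf:all}

Let $f_0\in\frac12\cF$ be a nonzero multiple of a coordinate function of the first sphere. For $x,y\in\mathbb S^2$, put $s=1-\langle x,y\rangle$. Then $|x-y|^2=2s$, and the area measure projects to $2\pi\dd s$ on $[0,2]$. The average of $x-y$ at a given value of $s$ is $-sy$. The kernel factorizes over the spheres, so
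\begin{align*}
\Delta_hf_0&=-pf_0\,\big(1-e^{-1/h^2}\big)^{d/2-1}\int_0^2\frac s{2h^4}e^{-s/2h^2}\dd s\\
&=-2pf_0\,\big(1-e^{-1/h^2}\big)^{d/2-1}\big(1-(1+h^{-2})e^{-1/h^2}\big).
\end{align*}
Since $Lf_0=-2pf_0$ and $h\le1/\log n$, we get $\|T_hf_0\|^2\le1/n$ for all $h\in\cH$.

Take $g_n$ and $\Omega$ from Lemma~\ref{lem:bump}. Both $f_0$ and $f_0+g_n$ belong to $\cF$ and have gradients of norm at least $c$. By \eqref{eq:Rbump},
\[
R(f_0)\le2V(h_{\max}),\qquad R(f_0+g_n)\le CR(g_n)=o(\rho^{d+2}).
\]
For $f_0$, give the rule the exact table $(\hD_hf_0(Y_j))$, and let $\tilde h_0$ be its output. For $f_0+g_n$, give it this same table on $\Omega$, and the exact table of $f_0+g_n$ outside $\Omega$. By \eqref{eq:hidden}, this is an $\eta$-table for $f_0+g_n$. On $\Omega$ the rule returns $\tilde h_0$ for both functions.

For each $n$, one of the events $\Omega\cap\{\tilde h_0<r\}$ and $\Omega\cap\{\tilde h_0\ge r\}$ has probability at least $c$. In the first case take $f_n=f_0$. By Proposition~\ref{prop:noise}(ii) the squared risk is at least $cV(r)$, and $V(r)/V(h_{\max})\to\infty$.

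In the second case take $f_n=f_0+g_n$. By \eqref{eq:basic},
\[
\E\max_{h\ge r}\|(\hD_h-L)f_0\|^2\le CV(r)\le C\rho^{d+2}/\Gamma'=o(\rho^{d+2}).
\]
Together with \eqref{eq:large}, this shows that the squared risk is at least $c\rho^{d+2}$. In both cases the ratio to $R(f_n)$ tends to infinity. \qed

\end{document}
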